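\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Cooperative Prediction with Expert Advice in Sparse Networks: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by networks of devices that must act on their own data streams and can overhear only their neighbors, we study cooperative prediction with expert advice under adversarial activations. In each of $T$ rounds, one of $m$ nodes chooses among $N$ experts, and the outcome is shown to that node and its neighbors. On a sparse random network of average degree $\Delta$, the known upper and lower bounds on the regret differ by a factor of about $\sqrt{\Delta}$. We close this gap, up to logarithmic factors, for every number of experts. Our main contributions are ($i$) an algorithm, termed distributed multiscale Hedge (D-MSH), with a regret bound for random graphs and expanders, and ($ii$) a lower bound for every triangle-free network. In particular, for Erd\H{o}s--R\'enyi graphs with $\ln m\le\Delta\le m^{1/3}$, the minimax regret is
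$\widetilde\Theta\big(\sqrt{mT}\min\{1,\Delta^{-1/4}+(N/\Delta)^{1/3}\}\big)$.
The same rate holds on every triangle-free graph with near-optimal spectral expansion when the nodes are active equally often. The regret therefore grows polynomially in the number of experts, whereas the centralized regret grows as $\sqrt{\ln N}$. Cooperation stops improving the rate once the experts outnumber a node's neighbors.
\end{abstract}

\section{Introduction}
In prediction with expert advice, a learner repeatedly chooses a probability vector $\mathbf{x}_t$ over $N$ experts and then observes their gains $\mathbf{g}_t\in[0,1]^N$. Its performance is measured by the \emph{regret}
\begin{equation}\label{eq:regret}
R_T\triangleq\max_{i}\sum_{t=1}^T g_{t,i}-\sum_{t=1}^T\ip{\mathbf{x}_t}{\mathbf{g}_t}.
\end{equation}
When a single learner sees every outcome, the Hedge algorithm achieves $R_T=O(\sqrt{T\ln N})$, which is optimal \cite{FS,CL}. The logarithmic dependence on $N$ is what allows a learner to compete with very large classes of experts.

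In sensor networks and geographically distributed services, the rounds are divided among many nodes. A request arrives at one node, that node must answer it, and only nearby nodes learn the outcome. There are two standard models for deciding which node is active: ($i$) \emph{stochastic} activations, drawn independently from a fixed distribution, and ($ii$) \emph{adversarial} activations. The effect of the network on the regret is understood in the first model. This paper concerns the second.

If $m$ nodes ignore one another, their regret is $O(\sqrt{mT\ln N})$. The question is how much they can save by listening to their neighbors. We show that, on sparse and well-connected networks, the answer depends on the ratio of the number of experts to the number of neighbors, and we determine this dependence.

\subsection{Relationship to Prior Work}
Cooperative learning against an adversary goes back to Awerbuch and Kleinberg \cite{AK}. Our model is due to Cesa-Bianchi, Cesari, and Monteleoni \cite{CCM}, whose work is the closest to ours. For stochastic activations, they show that the regret scales as $\sqrt{\alpha T}$, where $\alpha$ is the independence number of the network. For adversarial activations, their results place the minimax regret between
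\begin{equation}\label{eq:known}
\Omega\big(\sqrt{\alpha T}\big)\quad\text{and}\quad O\big(\sqrt{\bar\chi\,T\ln N}\big),
\end{equation}
where $\bar\chi$ is the number of cliques needed to cover the network. The upper bound runs one learner in each clique. A sparse random graph has $\bar\chi=\Theta(m)$ and $\alpha=\Theta(m\ln\Delta/\Delta)$ \cite{Frieze}. On such graphs, \eqref{eq:known} does not decide whether cooperation saves more than a constant factor.

Later works mostly change the model. Partial feedback under stochastic activations is treated in \cite{CCD}. In \cite{ACL}, the active node may fetch information from its neighbors before predicting, and in \cite{HIMM,HHE} feedback reaches distant nodes after a delay. The recent preprint \cite{Dir} considers prescribed patterns of observation among the rounds and shows that the direction of the feedback can decide learnability. In our setting each node is active many times, according to a schedule that the nodes do not know. We are not aware of a published improvement of \eqref{eq:known} for the networks considered here.

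Our proofs use several known techniques. Replacing network-wide gradients by weighted local averages, and then bounding the resulting deviation of the nodes' iterates, is standard in distributed optimization \cite{DAW,NB}. Our local preprocessing combines product updates \cite{CMS}, regret bounds on all intervals \cite{DGS}, and negligible regret to one distinguished expert \cite{EKMW,KP}. The dyadic estimates are of Rademacher--Menshov type, and the inequality behind our filter is related to the multiplier inequalities of control theory \cite{WB}. We apply Grothendieck's inequality to sparse random graphs as in \cite{GV}. The Gaussian half of our lower bound is an orthonormal representation in the sense of Lov\'asz \cite{Lovasz}.

\subsection{Our Contributions}
Define
\begin{equation}\label{eq:rate}
\mathcal{R}(m,\Delta,N,T)\triangleq\sqrt{mT}\,\min\Big\{1,\ \Delta^{-1/4}+(N/\Delta)^{1/3}\Big\}.
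\end{equation}
We present a deterministic, polynomial-time algorithm, distributed multiscale Hedge (D-MSH). On a random graph of average degree $\Delta$, it has regret $\widetilde O(\mathcal{R})$ for every activation sequence. We also prove that every strategy has regret $\Omega(\mathcal{R})$ on every triangle-free graph of maximum degree $\Delta$. Together, these bounds determine the minimax regret of sparse random networks up to logarithmic factors, for all $N\ge2$ and $T\ge m$.

Two consequences stand out. First, both bounds in \eqref{eq:known} are off by a power of $\Delta$ whenever $N$ is polynomially smaller than $\Delta$. Second, no formula of the form $\sqrt{\kappa(G)\,T\ln N}$ describes the minimax regret, whatever the graph parameter $\kappa(G)$. For $\Delta^{1/4}\le N\le\Delta$, the regret grows as $N^{1/3}$, even though every observation reveals the gains of all experts.

\subsection{Notation and Organization}
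Bold letters denote vectors, $\mathbf{e}_i$ is the $i$th coordinate vector, and $\sigma(\boldsymbol\theta)_i=e^{\theta_i}/\sum_je^{\theta_j}$ is the softmax map. The letters $c$ and $C$ without subscripts denote positive absolute constants. We write $\ell\triangleq\ln(3mNT)$, and $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell$.

Section~\ref{sec:model} states the problem. Section~\ref{sec:upper} describes and analyzes D-MSH, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:graphs} combines the two, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:model}
\subsection{Cooperative Prediction with Expert Advice}
The network is an undirected graph $G$ on $V=\{1,\dots,m\}$, with $m\ge2$. The set $\cN_v$ contains the neighbors of $v$ and excludes $v$ itself. An adversary fixes a sequence $(v_t,\mathbf{g}_t)\in V\times[0,1]^N$, $t=1,\dots,T$, which is hidden from the nodes. In round $t$, node $v_t$ outputs a probability vector $\mathbf{x}_t$. Node $v_t$ and its neighbors then observe $(v_t,\mathbf{g}_t)$.

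There is no other communication, so feedback is never relayed. The nodes know $G$, $N$, $T$, and the index of the current round.

\subsection{Neighborhood Averaging}
A node can estimate a sum over the network by a weighted sum over its neighbors. Let $(w_{vu})$ be real weights with $w_{vu}=0$ unless $u\in\cN_v$. We call the weights a \emph{$(k,\psi)$-sampler} if
\begin{equation}\label{eq:sampler}
\sum_{v\in S}\min\Big\{1,\ \Big\|\frac{\beta}{k}\sum_{u\in S}(w_{vu}-1)\,\mathbf{s}_u\Big\|^2\Big\}\le\psi\beta^2
\end{equation}
for every $S\subseteq V$ with $|S|\le k$, every $\beta\ge1$, and all vectors $\mathbf{s}_u$ in the unit ball of a Euclidean space. Here $S$ represents the unknown set of nodes that are ever active. The condition implies that at most $\psi\beta^2$ of them misjudge the normalized sum by more than $1/\beta$. We verify it for specific graphs in Section~\ref{sec:graphs}.

\subsection{Problem Statement}
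Our goal is to determine the minimax regret
\[
R^*(G,N,T)\triangleq\inf\ \sup\ E[R_T].
\]
The infimum is over the strategies of the nodes, which may share randomness. The supremum is over the sequences $(v_t,\mathbf{g}_t)$. We also consider \emph{balanced} sequences, in which no node is active more than $\lceil T/m\rceil$ times but the order is arbitrary. The minimax regret over balanced sequences is denoted by $R^*_{\mathrm{bal}}(G,N,T)$.

\section{Distributed Multiscale Hedge}\label{sec:upper}
In this section we suppose that at most $k$ nodes are ever active, each at most $L$ times, and that $k$ and $L$ are known. Section~\ref{sec:graphs} removes this assumption. We allow idle rounds, in which no node is active. By appending idle rounds, we may suppose that $T=2^{J-1}$ for an integer $J$.

\subsection{Multiscale Preliminaries}
Let $\cD$ be the family of dyadic subintervals of $(0,T]$, which consists of $J$ partitions of $(0,T]$. For a path $\mathbf{y}_0,\dots,\mathbf{y}_T$ and an interval $I=(s,t]$, write $\mathbf{y}[I]=\mathbf{y}_t-\mathbf{y}_s$. For $r\in\{1,\infty\}$, define
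\[
\norm{\mathbf{y}}_{\cD,r}^2\triangleq\sum_{I\in\cD}\norm{\mathbf{y}[I]}_r^2 .
\]
For scalar paths we write $\norm{\cdot}_{\cD}$, which is a Euclidean norm on paths that start at zero.

\begin{lemma}\label{lem:dyadic}
Let $\mathbf{y}_0=0$, and let $\mathbf{Z}_t=\sum_{s\le t}\mathbf{z}_s$. Then
\[
\max_t\norm{\mathbf{y}_t}_1\le\sqrt J\,\norm{\mathbf{y}}_{\cD,1}
\quad\text{and}\quad
\Big|\sum_{t}\ip{\mathbf{y}_t}{\mathbf{z}_t}\Big|\le2\norm{\mathbf{y}}_{\cD,1}\norm{\mathbf{Z}}_{\cD,\infty}.
\]
\end{lemma}

\subsection{Description of D-MSH}
The algorithm has three components. The first two run on a node's own activations, which we index by $\tau=1,2,\dots$. In these two components, $I$ ranges over all intervals of $\{1,\dots,T\}$, and $\nu_I\triangleq1/(2\sqrt{|I|})$.

\emph{Gate.} A gate receives inputs $a_\tau\in[-1,1]$. Before seeing $a_\tau$, it chooses the factor
\begin{equation}\label{eq:gate}
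c_\tau=\frac{mT^2}{mT^2+\sum_{I\ni\tau}\nu_IP_I(\tau-1)},\qquad
P_I(\tau)\triangleq\prod_{s\in I,\ s\le\tau}(1-\nu_Ic_sa_s).
\end{equation}
Its output is $c_\tau a_\tau$. The gate suppresses long runs of negative inputs at almost no cost.

\emph{Front end.} Each node keeps one gate per expert, with factors $c_{\tau,i}$. It forms a probability vector $\mathbf{b}_\tau$, called its \emph{baseline}, by
\begin{equation}\label{eq:baseline}
b_{\tau,i}\propto c_{\tau,i}\sum_{I\ni\tau}\nu_IU_{i,I}(\tau-1),\qquad
U_{i,I}(\tau)\triangleq\prod_{s\in I,\ s\le\tau}(1+\nu_Iz_{s,i}).
\end{equation}
After observing the gains $\mathbf{g}$, it feeds $g_i-\ip{\mathbf{b}_\tau}{\mathbf{g}}$ to gate $i$. The output $z_{\tau,i}$ of that gate is the \emph{surrogate gain} of expert $i$. The front end uses only the node's own rounds, so every neighbor can reproduce it exactly.

In global time, we write $\mathbf{b}_t$, $c_{t,i}$, and $\mathbf{z}_t$ for the quantities of the active node. We set $\mathbf{z}_t=0$ in idle rounds.

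\emph{Filter.} Given inputs $\mathbf{a}_1,\dots,\mathbf{a}_T$ and a step size $\eta$, the filter sets $\boldsymbol\theta_0=0$ and obtains $\boldsymbol\theta_t$ by solving
\begin{equation}\label{eq:filter}
\sum_{s:\,(s,t]\in\cD}(\boldsymbol\theta_t-\boldsymbol\theta_s)=\eta\,\mathbf{a}_t .
\end{equation}
This map is linear and causal, and it acts on each coordinate separately. Hedge corresponds to keeping only the term $s=t-1$.

Each node applies the filter to the weighted surrogate gains of its neighbors. It protects the result with one further gate, called the \emph{safety gate}. Algorithm~\ref{alg} lists the steps. The prediction $\mathbf{x}_t$ is a probability vector because all gate factors lie in $(0,1]$.

\begin{algorithm}[t]
\caption{Distributed multiscale Hedge (D-MSH) at node $v$}\label{alg}
\begin{algorithmic}[1]
\Require Weights $w_{vu}$ and step size $\eta$.
\For{$t=1:T$}
\If{$v$ is active}
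\State Advance the filter $\boldsymbol\theta^v$ with input $0$, and set $\mathbf{y}^v_t\gets\sigma(\boldsymbol\theta^v_t)$.
\State Get $\mathbf{b}_t$ and $c_{t,i}$ from the front end, and get $c'_t$ from the safety gate.
\State Predict $\mathbf{x}_t\gets\mathbf{b}_t+c'_t\sum_iy^v_{t,i}\,c_{t,i}\,(\mathbf{e}_i-\mathbf{b}_t)$.
\State Observe $\mathbf{g}_t$, compute $\mathbf{z}_t$, and feed $\ip{\mathbf{y}^v_t}{\mathbf{z}_t}$ to the safety gate.
\ElsIf{a neighbor $u$ is active}
\State Compute $\mathbf{z}_t$ from a copy of the front end of $u$.
\State Advance the filter with input $w_{vu}\mathbf{z}_t$.
\Else
\State Advance the filter with input $0$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}
We first show that the front end turns arbitrary gains into sequences that fluctuate no more than a random walk, up to a logarithm. It does so without understating the advantage of any expert.

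\begin{lemma}\label{lem:front}
Let $K\triangleq2\ln(3mNT^3)$. At any time, and for every interval $I$ of completed activations, a gate satisfies
\begin{equation}\label{eq:gate.bounds}
\sum_\tau c_\tau a_\tau\ge\sum_\tau a_\tau-\frac1m
\quad\text{and}\quad
\sum_{\tau\in I}c_\tau a_\tau\ge-K\sqrt{|I|}.
\end{equation}
Moreover, the front end satisfies $\big|\sum_{\tau\in I}z_{\tau,i}\big|\le K\sqrt{|I|}$ for every expert $i$.
\end{lemma}

Next, we introduce a centralized reference, which is used only in the analysis. Let $\boldsymbol\theta_t$ be the output of the filter for the inputs $\mathbf{z}_t$. Let $\mathbf{y}_t\triangleq\sigma(\boldsymbol\theta_t)$, and define
\[
D\triangleq\sum_{i=1}^N\norm{\sqrt{y_i}}_{\cD}^2,\qquad y_i^*\triangleq\max_{0\le t\le T}y_{t,i}.
\]
The quantity $D$ measures how far the reference moves, summed over all time scales. The next lemma shows that this movement lowers its regret.

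\begin{lemma}\label{lem:filter}
The reference satisfies
\begin{equation}\label{eq:reference}
\max_i\sum_tz_{t,i}-\sum_t\ip{\mathbf{y}_t}{\mathbf{z}_t}\le\frac{J\ln N-D}{\eta}.
\end{equation}
Further, for any scalar inputs with partial sums $A_t$, the output $\zeta$ of the filter satisfies $\norm{\zeta}_{\cD}\le4\eta\norm{A}_{\cD}$.
\end{lemma}

A node's filter differs from the reference by an averaging error. We need to bound the effect of this error on the softmax at every time scale.

\begin{lemma}\label{lem:softmax}
We have $\sum_iy_i^*\le2(1+JD)$ and $\norm{\mathbf{y}}_{\cD,1}\le2\sqrt D$. Further, let $\boldsymbol\zeta$ be a path with $\boldsymbol\zeta_0=0$ and $\norm{\zeta_i}_{\cD}\le1/(3\sqrt J)$ for all $i$. Then
\[
\norm{\sigma(\boldsymbol\theta+\boldsymbol\zeta)-\sigma(\boldsymbol\theta)}_{\cD,1}
\le26\sqrt{1+JD}\,\Big(\sum_iy_i^*\norm{\zeta_i}_{\cD}^2\Big)^{1/2}.
\]
\end{lemma}

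We can now bound the regret of D-MSH.

\begin{theorem}\label{thm:upper}
Suppose that the weights are a $(k,\psi)$-sampler and that at most $k$ nodes are active, each at most $L$ times. Set
\[
\epsilon\triangleq\Big(\frac\psi k\Big)^{1/4}+\Big(\frac{N\psi}{k}\Big)^{1/3},\qquad
\eta\triangleq\frac1{28\,J^{3/2}K\,k\sqrt L\,\epsilon}.
\]
Then, for every such sequence of activations and gains, D-MSH satisfies
\[
R_T\le2+C\ell^{9/2}\,k\sqrt L\,\min\{1,\epsilon\}.
\]
\end{theorem}

\subsection{Discussion}
The two terms in $\epsilon$ come from two kinds of nodes. Ignore logarithms, and suppose that the reference resolves the normalized gains to precision $1/\beta$. Its regret is then $k\sqrt L/\beta$. Nodes that estimate \emph{every} expert to this precision add a total of $\beta\sqrt{k\psi L}$. This amount does not depend on $N$, because Lemma~\ref{lem:softmax} weights each error by $y_i^*$.

By \eqref{eq:sampler}, each expert is misjudged by at most $\psi\beta^2$ nodes. Hence at most $N\psi\beta^2$ nodes are misled, and the safety gate limits the cost of each one to $\sqrt L$. Balancing $k/\beta$ against $N\psi\beta^2$ gives the cube root.

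Both costs increase when the leading expert changes often. The filter is designed so that the term $-D/\eta$ in \eqref{eq:reference} pays for this increase.

\section{A Lower Bound for Triangle-Free Networks}\label{sec:lower}
We now show that an adversary can mislead as many nodes as the preceding count allows, whatever strategy the nodes use.

\subsection{Description of the Adversary}
The nodes are activated in the order $1,\dots,m$, each for one block of consecutive rounds. Let $\cN_v^-$ and $\cN_v^+$ be the neighbors of $v$ with smaller and larger indices. For each expert, a random sign $Y_v$ decides whether that expert does well during the block of $v$.

We call a random vector $\mathbf{Y}\in\{-1,1\}^V$, together with an event $\cE$, a \emph{$(q,\mu)$-pattern} if, for all $v$,
\begin{equation}\label{eq:pattern}
E\big[Y_v\mid (Y_u)_{u\in\cN_v^-}\big]\le0,\qquad P(\cE)=q,\qquad E[Y_v\mid\cE]\ge\mu\ge0 .
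\end{equation}
No node has a reason to favor such an expert. With probability $q$, however, the expert has an advantage at every node.

We build patterns from independent variables $\xi,A_1,\dots,A_m$. The variable $\xi$ is a global signal and $A_v$ is a decoy aimed at node $v$. The sign $Y_v$ depends only on
\begin{equation}\label{eq:structure}
A_v,\qquad \xi+B_v\quad\text{with } B_v\triangleq\sum_{a\in\cN_v^+}A_a,
\end{equation}
and on independent randomness private to $v$. Everything that $v$ sees of its earlier neighbors then involves $\xi$ only through $\xi+A_v$. The node therefore cannot tell the signal from its decoy.

\subsection{Regret Analysis}
The first lemma converts a pattern into a lower bound.

\begin{lemma}\label{lem:reduction}
If $G$ has a $(q,\mu)$-pattern, then for all $N\ge2$ and $T\ge m$,
\[
R^*_{\mathrm{bal}}(G,N,T)\ge\tfrac16\big(1-(1-q)^{N-1}\big)\,\mu\sqrt{mT}.
\]
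\end{lemma}

The second lemma supplies two patterns, one with Gaussian decoys and one with rare Bernoulli decoys.

\begin{lemma}\label{lem:patterns}
Let $G$ be triangle-free with maximum degree at most $\Delta$, where $\Delta\ge1$.
\begin{enumerate}
\item[(a)] $G$ has a $\big(1/2,\ \Delta^{-1/4}/3\big)$-pattern.
\item[(b)] If $2\Delta^{-1/3}\le\omega\le1$, then $G$ has a $\big(1/(4\Delta\omega^3),\ \omega/3\big)$-pattern.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $G$ be triangle-free with maximum degree at most $\Delta$, where $\Delta\ge1$. For all $N\ge2$ and $T\ge m$,
\[
R^*(G,N,T)\ge R^*_{\mathrm{bal}}(G,N,T)\ge c\,\mathcal{R}(m,\Delta,N,T).
\]
\end{theorem}

\subsection{Discussion}
On a complete graph, the first condition in \eqref{eq:pattern} makes the partial sums of $\mathbf{Y}$ a supermartingale. Large advantages are then exponentially unlikely, which is the source of the usual $\sqrt{\ln N}$. On a triangle-free graph, Lemma~\ref{lem:patterns}(b) produces an advantage of order $\omega$ with probability of order $1/(\Delta\omega^3)$. With this polynomial tail, the best of $N$ independent experts has an advantage of order $(N/\Delta)^{1/3}$. The bound loses no logarithmic factor, and it holds even if the nodes know the activation schedule.

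\section{Minimax Regret of Sparse Networks}\label{sec:graphs}
\subsection{Erd\H{o}s--R\'enyi Graphs}
Let $G$ contain each possible edge independently with probability $p=\Delta/m$, and set $w_{vu}=1/p$ for $u\in\cN_v$. The adversary may concentrate its activations on any subset of the nodes, so we need \eqref{eq:sampler} for all values of $k$.

\begin{lemma}\label{lem:random}
With probability at least $1-1/m$, these weights are a $(k,\,Cp^{-1}\ln^2m)$-sampler for every $k\in\{1,\dots,m\}$.
\end{lemma}

To handle arbitrary schedules, we run one copy of D-MSH for each $j=0,\dots,\lfloor\log_2T\rfloor$. Copy $j$ serves the activations numbered $2^j,\dots,2^{j+1}-1$ of each node and treats all other rounds as idle. A node sees every activation of its neighbors, so it knows which copy each of its observations belongs to.

\begin{corollary}\label{cor:random}
Let $\ln m\le\Delta\le m^{1/3}$. With probability $1-O(1/m)$ over $G$, for all $N\ge2$ and $T\ge m$,
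\[
c\,\mathcal{R}(m,\Delta,N,T)\ \le\ R^*(G,N,T)\ \le\ C\ell^7\,\mathcal{R}(m,\Delta,N,T).
\]
The upper bound holds for all $1\le\Delta\le m$.
\end{corollary}

For example, let $\Delta=m^{1/3}$. Up to logarithms, \eqref{eq:known} places $R^*/\sqrt T$ between $m^{1/3}$ and $m^{1/2}$. Corollary~\ref{cor:random} gives
\[
\frac{R^*}{\sqrt T}=
\begin{cases}
\widetilde\Theta(m^{5/12}), & 2\le N\le m^{1/12},\\
\widetilde\Theta(m^{7/18}N^{1/3}), & m^{1/12}\le N\le m^{1/3},\\
\widetilde\Theta(m^{1/2}), & N\ge m^{1/3}.
\end{cases}
\]

\subsection{Expander Graphs}
Let $G$ be $\Delta$-regular, and let $\mathbf{W}$ be its adjacency matrix divided by $\Delta$. Let $\lambda$ be the spectral norm of $\mathbf{W}-\mathbf{1}\mathbf{1}^T/m$. We use the weights $w_{vu}=m[\mathbf{W}]_{vu}$.

\begin{corollary}\label{cor:expander}
For all $N\ge2$ and $T\ge m$,
\[
R^*_{\mathrm{bal}}(G,N,T)\le2+C\ell^{9/2}\sqrt{mT}\,\min\big\{1,\ \sqrt\lambda+(N\lambda^2)^{1/3}\big\}.
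\]
If $G$ is triangle-free and $\lambda=O(\Delta^{-1/2})$, then $R^*_{\mathrm{bal}}(G,N,T)=\widetilde\Theta\big(\mathcal{R}(m,\Delta,N,T)\big)$.
\end{corollary}

The second statement covers the non-bipartite Ramanujan graphs of large girth in \cite{LPS}. It also covers Alon's triangle-free graphs \cite{Alon}, whose degree is $\Theta(m^{2/3})$.

\section{Conclusion}\label{sec:conclusion}
We have determined, up to logarithmic factors and for every number of experts, the minimax regret of cooperative prediction on sparse random networks with adversarial activations. Cooperation reduces the regret by a factor of $\min\{\Delta^{1/4},(\Delta/N)^{1/3}\}$ as long as $N\le\Delta$. Beyond that point, independent copies of Hedge are optimal up to logarithms.

The upper and lower bounds differ by a power of $\ln(mNT)$, so they separate the three regimes only when $\Delta$ exceeds a power of this logarithm. For deterministic expanders, they match only on balanced sequences. Finally, the lower bound relies on the absence of triangles, and we do not know whether the upper bound is tight for large $N$ on denser random graphs.

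\appendix
\subsection{Proof of Lemma \ref{lem:dyadic}}
The interval $(0,t]$ is a disjoint union of at most $J$ dyadic intervals. The first claim follows from the Cauchy--Schwarz inequality.

For the second claim, let $I_-$ and $I_+$ be the left and right halves of $I$. Each pair $s<t$ has $s\in I_-$ and $t\in I_+$ for exactly one $I\in\cD$. Hence
\[
\sum_t\ip{\mathbf{y}_t}{\mathbf{z}_t}=\sum_{s\le t}\ip{\mathbf{y}_s-\mathbf{y}_{s-1}}{\mathbf{z}_t}
=\sum_{|I|=1}\ip{\mathbf{y}[I]}{\mathbf{Z}[I]}+\sum_{|I|>1}\ip{\mathbf{y}[I_-]}{\mathbf{Z}[I_+]}.
\]
By the H\"older and Cauchy--Schwarz inequalities, each of the last two sums is at most $\norm{\mathbf{y}}_{\cD,1}\norm{\mathbf{Z}}_{\cD,\infty}$ in absolute value.

\subsection{Proof of Lemma \ref{lem:front}}
All products $P_I$ and $U_{i,I}$ are positive, since $\nu_I\le1/2$. Consider the potential
\[
\sum_IP_I(\tau)+mT^2\sum_{s\le\tau}(1-c_s)a_s .
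\]
At step $\tau$ it changes by
\[
a_\tau\Big[mT^2(1-c_\tau)-c_\tau\sum_{I\ni\tau}\nu_IP_I(\tau-1)\Big],
\]
which is zero by \eqref{eq:gate}. The potential therefore always equals the number of intervals, which is at most $T^2$. Dropping the positive terms $P_I$ gives the first inequality in \eqref{eq:gate.bounds}.

Since $|(1-c_s)a_s|\le1$, we also obtain $P_I\le T^2+mT^3\le2mT^3$. The inequality $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$, gives
\[
-\nu_I\sum_{\tau\in I}c_\tau a_\tau-\frac14\le\ln(2mT^3).
\]
This implies the second inequality in \eqref{eq:gate.bounds}, and with it the lower bound on $\sum_{\tau\in I}z_{\tau,i}$.

By \eqref{eq:baseline}, the change of $\sum_{i,I}U_{i,I}$ at step $\tau$ is proportional to $\sum_ib_{\tau,i}(g_i-\ip{\mathbf{b}_\tau}{\mathbf{g}})=0$. Thus $U_{i,I}\le NT^2$ at all times. The same logarithmic inequality gives
$\nu_I\sum_{\tau\in I}z_{\tau,i}\le\ln(NT^2)+1/4\le K/2$, which is the upper bound.

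\subsection{Proof of Lemma \ref{lem:filter}}
Let $\Phi$ be convex and differentiable, with Bregman divergence
$B_\Phi(\mathbf{u},\mathbf{u}')=\Phi(\mathbf{u})-\Phi(\mathbf{u}')-\ip{\nabla\Phi(\mathbf{u}')}{\mathbf{u}-\mathbf{u}'}$.
Take the inner product of \eqref{eq:filter} with $\nabla\Phi(\boldsymbol\theta_t)$ and sum over $t$. The values of $\Phi$ telescope along each of the $J$ partitions, so
\begin{equation}\label{eq:identity}
\eta\sum_t\ip{\nabla\Phi(\boldsymbol\theta_t)}{\mathbf{a}_t}
=J\big(\Phi(\boldsymbol\theta_T)-\Phi(0)\big)+\sum_{(s,t]\in\cD}B_\Phi(\boldsymbol\theta_s,\boldsymbol\theta_t).
\end{equation}
For linear $\Phi$, this gives $J\boldsymbol\theta_T=\eta\sum_t\mathbf{a}_t$.

Now take $\mathbf{a}_t=\mathbf{z}_t$ and $\Phi(\boldsymbol\theta)=\ln\sum_ie^{\theta_i}$. Then $\nabla\Phi=\sigma$ and $\Phi(0)=\ln N$. Also, $J\Phi(\boldsymbol\theta_T)\ge J\theta_{T,i}=\eta\sum_tz_{t,i}$ for every $i$. Finally,
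\[
B_\Phi(\boldsymbol\theta_s,\boldsymbol\theta_t)=\mathrm{KL}(\mathbf{y}_t\,\|\,\mathbf{y}_s)\ge\sum_i\big(\sqrt{y_{t,i}}-\sqrt{y_{s,i}}\big)^2 .
\]
Substituting these facts into \eqref{eq:identity} proves \eqref{eq:reference}.

For the last claim, apply \eqref{eq:identity} to the scalar inputs with $\Phi(\zeta)=\zeta^2/2$. Together with Lemma~\ref{lem:dyadic}, this gives
\[
\tfrac12\norm{\zeta}_{\cD}^2\le\eta\sum_t\zeta_ta_t\le2\eta\norm{\zeta}_{\cD}\norm{A}_{\cD}.
\]

\subsection{Proof of Lemma \ref{lem:softmax}}
Lemma~\ref{lem:dyadic}, applied to the path $\sqrt{y_{t,i}}-N^{-1/2}$, gives $y_i^*\le2/N+2J\norm{\sqrt{y_i}}_{\cD}^2$. Summing over $i$ proves the first claim.

Let $h_I^2\triangleq\sum_i(\sqrt{y_i}[I])^2$, so that $D=\sum_{I\in\cD}h_I^2$. For $I=(s,t]$,
\begin{equation}\label{eq:hellinger}
|y_i[I]|=\big(\sqrt{y_{t,i}}+\sqrt{y_{s,i}}\big)\,\big|\sqrt{y_i}[I]\big| .
\end{equation}
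By the Cauchy--Schwarz inequality, $\norm{\mathbf{y}[I]}_1\le2h_I$. This proves the second claim.

For the third claim, set
\[
f_{t,i}=e^{\zeta_{t,i}}-1,\qquad Q^2=\sum_iy_i^*\norm{\zeta_i}_{\cD}^2,\qquad \phi^2=\sum_iy_i^*\max_tf_{t,i}^2 .
\]
Lemma~\ref{lem:dyadic} gives $|\zeta_{t,i}|\le\sqrt J\norm{\zeta_i}_{\cD}\le1/3$. Hence $|f_{t,i}|\le1/2$, $|f_i[I]|\le2|\zeta_i[I]|$, and $\phi\le2\sqrt J\,Q$. The path that we must bound is $\boldsymbol\delta_t=F(\mathbf{y}_t,\mathbf{f}_t)$, where
\[
F_i(\mathbf{y},\mathbf{f})=\frac{y_i(1+f_i)}{1+\bar f}-y_i,\qquad\bar f=\ip{\mathbf{y}}{\mathbf{f}}.
\]

Fix $I=(s,t]$, and move linearly from $(\mathbf{y}_s,\mathbf{f}_s)$ to $(\mathbf{y}_t,\mathbf{f}_t)$ in unit time. Dots denote derivatives along this segment, so $\dot{\mathbf{y}}=\mathbf{y}[I]$ and $\dot{\mathbf{f}}=\mathbf{f}[I]$. Then
\[
\dot F_i=\frac{\dot y_i(f_i-\bar f)+y_i\dot f_i}{1+\bar f}
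-\frac{y_i(1+f_i)}{(1+\bar f)^2}\big(\ip{\dot{\mathbf{y}}}{\mathbf{f}}+\ip{\mathbf{y}}{\dot{\mathbf{f}}}\big).
\]
Since $\sum_iy_i(1+f_i)=1+\bar f\ge1/2$, we have
\[
\|\dot F\|_1\le4\sum_i|\dot y_i||f_i|+2|\bar f|\,\|\dot{\mathbf{y}}\|_1+4\sum_iy_i|\dot f_i| .
\]
On the segment, $\mathbf{y}$ is a probability vector with $y_i\le y_i^*$. The Cauchy--Schwarz inequality and \eqref{eq:hellinger} therefore give
\[
\sum_i|\dot y_i||f_i|\le2h_I\phi,\qquad|\bar f|\le\phi,\qquad
\sum_iy_i|\dot f_i|\le2\Big(\sum_iy_i^*\zeta_i[I]^2\Big)^{1/2}.
\]
Integrating along the segment, we obtain
\[
\norm{\boldsymbol\delta[I]}_1\le12h_I\phi+8\Big(\sum_iy_i^*\zeta_i[I]^2\Big)^{1/2}.
\]
The triangle inequality in $\ell_2(\cD)$ now yields
$\norm{\boldsymbol\delta}_{\cD,1}\le(24\sqrt{JD}+8)Q\le26\sqrt{1+JD}\,Q$.

\subsection{Proof of Theorem \ref{thm:upper}}
Let $S$ be the set of active nodes. Define $\Gamma\triangleq K\sqrt{JL}$ and $\beta\triangleq1/(7J\epsilon)$, so that $\eta=\beta/(4k\Gamma)$.

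\emph{Reduction to surrogate gains.} The prediction rule gives
$\ip{\mathbf{x}_t}{\mathbf{g}_t}=\ip{\mathbf{b}_t}{\mathbf{g}_t}+c'_t\ip{\mathbf{y}^{v_t}_t}{\mathbf{z}_t}$.
Apply the first inequality in \eqref{eq:gate.bounds} to gate $i$ of every node, and sum over the nodes. This yields
\begin{equation}\label{eq:surrogate}
R_T\le1+\max_i\sum_tz_{t,i}-\sum_tc'_t\ip{\mathbf{y}^{v_t}_t}{\mathbf{z}_t}.
\end{equation}
By Lemma~\ref{lem:front}, each node contributes at most $K\sqrt L$ to the first sum and at least $-K\sqrt L$ to the second. Therefore
\begin{equation}\label{eq:trivial}
R_T\le1+2kK\sqrt L .
\end{equation}
This proves the theorem when $\beta<1$, that is, when $\epsilon>1/(7J)$. From now on, let $\beta\ge1$.

Combining \eqref{eq:surrogate} with \eqref{eq:reference}, we obtain
\begin{equation}\label{eq:split}
R_T\le1+\frac{J\ln N-D}{\eta}+\sum_{v\in S}r_v,\qquad
r_v\triangleq\sum_{t:\,v_t=v}\ip{\mathbf{y}_t-c'_t\mathbf{y}^v_t}{\mathbf{z}_t}.
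\end{equation}

\emph{Averaging errors.} Let $\mathbf{Z}^u_t=\sum_{s\le t:\,v_s=u}\mathbf{z}_s$. The rounds of $u$ within any dyadic interval form an interval of its activations. By Lemma~\ref{lem:front}, each of the $J$ partitions contributes at most $K^2L$ to $\norm{\mathbf{Z}^u}_{\cD,\infty}^2$. Thus
\begin{equation}\label{eq:Gamma}
\norm{Z^u_i}_{\cD}\le\norm{\mathbf{Z}^u}_{\cD,\infty}\le\Gamma .
\end{equation}
By linearity, $\boldsymbol\zeta^v\triangleq\boldsymbol\theta^v-\boldsymbol\theta$ is the output of the filter for the inputs $(w_{vv_t}-1)\mathbf{z}_t$. Lemma~\ref{lem:filter} gives
\[
d_{v,i}\triangleq\norm{\zeta^v_i}_{\cD}\le\Big\|\frac\beta k\sum_{u\in S}(w_{vu}-1)\frac{Z^u_i}{\Gamma}\Big\|_{\cD}.
\]
By \eqref{eq:Gamma} and the sampler condition \eqref{eq:sampler},
\begin{equation}\label{eq:errors}
\sum_{v\in S}\min\{1,d_{v,i}^2\}\le\psi\beta^2\quad\text{for every }i.
\end{equation}
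Call a node $v\in S$ \emph{accurate} if $d_{v,i}\le1/(3\sqrt J)$ for all $i$, and \emph{misled} otherwise. Write $H\triangleq1+JD$.

\emph{Accurate nodes.} By \eqref{eq:gate.bounds}, the safety gate costs a node at most $1/m$. Lemmas~\ref{lem:dyadic} and~\ref{lem:softmax} then give
\[
r_v\le\frac1m+2\Gamma\norm{\sigma(\boldsymbol\theta^v)-\sigma(\boldsymbol\theta)}_{\cD,1}
\le\frac1m+52\,\Gamma\sqrt H\Big(\sum_iy_i^*d_{v,i}^2\Big)^{1/2}.
\]
We sum over the accurate nodes, using the Cauchy--Schwarz inequality, \eqref{eq:errors}, and $\sum_iy_i^*\le2H$:
\begin{equation}\label{eq:accurate}
\sum_{v\text{ accurate}}r_v\le1+52\,\Gamma\sqrt H\sqrt{2kH\psi\beta^2}\le1+74\,\Gamma H\beta\sqrt{k\psi}.
\end{equation}

\emph{Misled nodes.} By \eqref{eq:errors}, there are at most $9JN\psi\beta^2$ misled nodes. For any node $v$, Lemmas~\ref{lem:dyadic} and~\ref{lem:softmax} give
\[
\sum_{t:\,v_t=v}\ip{\mathbf{y}_t}{\mathbf{z}_t}\le\ip{\mathbf{y}_0}{\mathbf{Z}^v_T}+2\Gamma\norm{\mathbf{y}}_{\cD,1}\le\Gamma+4\Gamma\sqrt D .
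\]
The outputs of its safety gate sum to at least $-K\sqrt L\ge-\Gamma$. Hence $r_v\le\Gamma(2+4\sqrt D)\le4\Gamma H$, and
\begin{equation}\label{eq:misled}
\sum_{v\text{ misled}}r_v\le36\,\Gamma HJN\psi\beta^2 .
\end{equation}

\emph{Cancellation of $D$.} The definitions of $\beta$ and $\epsilon$ imply
\[
\beta^2\sqrt{k\psi}\le\frac{k}{49J^2}\quad\text{and}\quad N\psi\beta^3\le\frac{k}{343J^3}.
\]
Adding \eqref{eq:accurate} and \eqref{eq:misled}, we find
\[
\sum_{v\in S}r_v\le1+\frac{2k\Gamma}{\beta J^2}(1+JD)\le1+\frac{1+D}{\eta}.
\]
Substitution into \eqref{eq:split} gives $R_T\le2+(J\ln N+1)/\eta$. Since $J$, $K$, and $\ln N$ are all $O(\ell)$, this is at most $2+C\ell^{9/2}k\sqrt L\,\epsilon$. As $\epsilon\le1$ in the present case, the theorem follows.

\subsection{Proof of Lemma \ref{lem:reduction}}
Let $L$ be the largest odd integer not exceeding $T/m$, so that $L\ge T/(3m)$. Each node receives a block of $L$ rounds. The remaining rounds come last, give every expert the gain $1/2$, and are spread evenly over the nodes. The resulting sequence is balanced.

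Expert $N$ always gains $1/2$. Each expert $i<N$ receives an independent copy $(\mathbf{Y}^i,\cE^i)$ of the pattern. Given these copies, we draw independently for each pair $(i,v)$ a vector $\mathbf{r}\in\{-1,1\}^L$, uniformly among those with $\sign(\sum_\tau r_\tau)=Y^i_v$. In the block of $v$, expert $i$ has the gains $(1+r_\tau)/2$.

We first bound the gain of the nodes. Condition on the randomness of their strategy and on the blocks of the nodes in $\cN_v^-$. These blocks reveal the signs $(Y^i_u)_{u\in\cN_v^-}$ and nothing further about $Y^i_v$. The experts remain independent. The vector $\mathbf{r}$ of the pair $(i,v)$ has density
\[
1+\kappa_i\sign\Big(\sum_\tau r_\tau\Big),\qquad \kappa_i=E\big[Y_v^i\mid(Y^i_u)_{u\in\cN_v^-}\big]\le0,
\]
with respect to the uniform distribution. This density is nonincreasing in every coordinate. Consequently, given any prefix of the block, the next sign has nonpositive mean. Every prediction of $v$ therefore has expected gain at most $1/2$.

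We next bound the gain of the best expert. Let $s_L\ge\sqrt{L/3}$ be the expected absolute value of a sum of $L$ uniform signs. Then $E[\sum_\tau r_\tau\mid\cE^i]=s_LE[Y^i_v\mid\cE^i]\ge s_L\mu$. Select the first expert $i<N$ for which $\cE^i$ occurs, or expert $N$ if there is none. By independence of the copies, its expected total gain exceeds $T/2$ by at least
\[
\tfrac12\big(1-(1-q)^{N-1}\big)\,m\,s_L\,\mu\ge\tfrac16\big(1-(1-q)^{N-1}\big)\,\mu\sqrt{mT}.
\]
This bounds the regret averaged over the random gains. For every strategy, some fixed sequence has at least this expected regret.

\subsection{Proof of Lemma \ref{lem:patterns}}
Consider signs of the form \eqref{eq:structure}, and fix $v$. If $u\in\cN_v^-$, then $v\in\cN_u^+$. Hence $Y_u$ is a function of $\xi+A_v$, of its private randomness, and of the variables $A_a$ with $a\in(\cN_u^+\cup\{u\})\setminus\{v\}$. None of these indices lies in $\cN_v^+$. Indeed, $u<v$, and a common neighbor of $u$ and $v$ would form a triangle.

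The sign $Y_v$ is a function of $\xi$, $A_v$, $(A_a)_{a\in\cN_v^+}$, and its own private randomness. It is therefore conditionally independent of $(Y_u)_{u\in\cN_v^-}$ given $\xi+A_v$. For the first condition in \eqref{eq:pattern}, it suffices to verify
\begin{equation}\label{eq:suffices}
E[Y_v\mid\xi+A_v]\le0 .
\end{equation}

\emph{Part (a).} Let $\xi$ and $A_v$ be centered Gaussians with variances $1$ and $\Delta^{-1/2}$. Set
\[
X_v=\xi+B_v-\sqrt\Delta\,A_v,\qquad Y_v=\sign X_v,\qquad\cE=\{\xi>0\}.
\]
The covariance of $X_v$ and $\xi+A_v$ is zero. They are therefore independent, and \eqref{eq:suffices} holds with equality. The variance of $X_v$ is at most $1+2\sqrt\Delta\le3\sqrt\Delta$, so its correlation $\varrho_v$ with $\xi$ is at least $\Delta^{-1/4}/\sqrt3$. It follows that
\[
E[Y_v\mid\cE]=\frac2\pi\arcsin\varrho_v\ge\frac{\Delta^{-1/4}}3 .
\]

\emph{Part (b).} Let $A_v$ and $\xi$ be Bernoulli variables with means
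\[
\rho=\frac1{2\Delta\omega^2}\le\frac\omega{16}\quad\text{and}\quad q=\frac{\rho}{2\omega}=\frac1{4\Delta\omega^3}\le\frac1{32},
\]
respectively, and let $\cE=\{\xi=1\}$. With $\mathrm{i}$ denoting the imaginary unit, write $E[e^{\mathrm{i}\omega B_v}]=M_ve^{\mathrm{i}\varphi_v}$, where $0\le M_v\le1$. We have
\[
M_v^2=\big(1-2\rho(1-\rho)(1-\cos\omega)\big)^{|\cN_v^+|}\ge1-\Delta\rho\omega^2=\tfrac12 .
\]
If $A_v=1$, set $Y_v=-1$. Otherwise, let $Y_v$ be a random sign with conditional mean $\sin(\omega(\xi+B_v)-\varphi_v)$. Averaging over $B_v$ gives
\[
E[Y_v\mid\xi,\ A_v=0]=M_v\sin(\omega\xi).
\]

We check \eqref{eq:suffices} for each value of $\xi+A_v$. At the value $0$ the conditional mean is $0$, and at the value $2$ it is $-1$. At the value $1$ it has the sign of
\[
q(1-\rho)M_v\sin\omega-(1-q)\rho\ \le\ q\omega-\frac\rho2\ =\ 0 .
\]
Finally, since $\sin\omega\ge5\omega/6$ on $[0,1]$,
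\[
E[Y_v\mid\cE]=(1-\rho)M_v\sin\omega-\rho\ge\Big(\frac{15}{16}\cdot\frac1{\sqrt2}\cdot\frac56-\frac1{16}\Big)\omega\ge\frac\omega3 .
\]

\subsection{Proof of Theorem \ref{thm:lower}}
Lemma~\ref{lem:reduction} and Lemma~\ref{lem:patterns}(a) give $R^*_{\mathrm{bal}}\ge\Delta^{-1/4}\sqrt{mT}/36$.

Let $N'=\min\{N,\Delta\}$ and $\omega=(N'/\Delta)^{1/3}$. Since $\mathcal{R}\le(\Delta^{-1/4}+\omega)\sqrt{mT}$, it remains to show that $R^*_{\mathrm{bal}}\ge c\,\omega\sqrt{mT}$. If $N'<8$, then $\omega\le2\Delta^{-1/4}$ and the first bound suffices. If $N'\ge8$, then Lemma~\ref{lem:patterns}(b) applies with $q=1/(4N')$. In this case $1-(1-q)^{N-1}\ge1-e^{-7/32}$, and Lemma~\ref{lem:reduction} completes the proof.

\subsection{Proof of Lemma \ref{lem:random}}
We use two standard facts.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite{BLM}. A sum of independent centered variables, each bounded by $M$ and with total variance at most $\Sigma$, exceeds $\sqrt{2\Sigma\gamma}+M\gamma$ with probability at most $e^{-\gamma}$.
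\item \emph{Grothendieck's inequality} (see \cite{GV}). For any real matrix $(F_{vu})$, the maximum of $\sum F_{vu}\ip{\mathbf{r}_v}{\mathbf{s}_u}$ over vectors in a Euclidean unit ball is at most twice the maximum of $\sum F_{vu}x_vy_u$ over signs.
\end{itemize}

Let $F_{vu}=w_{vu}-1$ and $\psi_0=p^{-1}\ln(2m+1)\ge1$. Fix $\mathbf{x},\mathbf{y}\in\{0,\pm1\}^V$ with supports of sizes $a$ and $s$, where $a\le s$. Then
\[
\mathbf{x}^TF\mathbf{y}=\sum_{u<v}(x_uy_v+x_vy_u)F_{uv}-\ip{\mathbf{x}}{\mathbf{y}}.
\]
The terms of the sum are independent, centered, and bounded by $2/p$. Their total variance is at most $2as/p$, and $|\ip{\mathbf{x}}{\mathbf{y}}|\le s$. Bernstein's inequality with $\gamma=4s\ln(2m+1)$ shows that
\begin{equation}\label{eq:cut}
\mathbf{x}^TF\mathbf{y}\le s\big(4\sqrt{a\psi_0}+9\psi_0\big)
\end{equation}
fails with probability at most $(2m+1)^{-4s}$. For each $s\ge1$ there are at most $(2m+1)^{2s}$ such pairs $(\mathbf{x},\mathbf{y})$. Hence \eqref{eq:cut} holds for all pairs with probability at least $1-1/m$.

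On this event, fix $k$, $S$, $\beta$, and $(\mathbf{s}_u)$ as in \eqref{eq:sampler}. Let $n_1\ge n_2\ge\cdots$ be the norms $\|k^{-1}\sum_{u\in S}F_{vu}\mathbf{s}_u\|$, $v\in S$, in decreasing order. For $\psi_0\le a\le|S|$, apply Grothendieck's inequality and \eqref{eq:cut} to the submatrix formed by the corresponding first $a$ rows and the columns in $S$. This gives
\[
a\,n_a\le n_1+\dots+n_a\le26\sqrt{a\psi_0}.
\]
Therefore
\[
\sum_a\min\{1,\beta^2n_a^2\}\le\psi_0+676\,\beta^2\psi_0\sum_{a\le m}\frac1a\le C\beta^2p^{-1}\ln^2m .
\]

\subsection{Proof of Corollary \ref{cor:random}}
For the upper bound, assume the event of Lemma~\ref{lem:random}, so that $\psi=Cm\ln^2m/\Delta$. In copy $j$, each node is active at most $L=2^j$ times. A node enters this copy only at its $2^j$th activation, so at most $k=\min\{m,\lfloor T/2^j\rfloor\}$ nodes are active in it. Since $k\sqrt L\le\sqrt{kT}$, Theorem~\ref{thm:upper} bounds the regret of this copy by
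\[
2+C\ell^{9/2}\sqrt T\,\min\Big\{\sqrt k,\ \psi^{1/4}k^{1/4}+(N\psi)^{1/3}k^{1/6}\Big\}.
\]
This expression increases with $k$. At $k=m$, it is at most $2+C\ell^{9/2+2/3}\mathcal{R}$. The total regret is at most the sum of the regrets of the $O(\ell)$ copies. Since $\mathcal{R}\ge1$, the upper bound follows.

For the lower bound, let $\ln m\le\Delta\le m^{1/3}$. By the Chernoff bound, a given degree exceeds $6\Delta$ with probability at most $(e/6)^{6\Delta}\le m^{-4}$. The number of triangles has mean at most $\Delta^3/6\le m/6$. Its variance is $O(m^3p^3+m^4p^5)=O(m)$. By Chebyshev's inequality and a union bound, with probability $1-O(1/m)$ there are at most $m/2$ triangles and all degrees are at most $6\Delta$.

Delete one node from each triangle. This leaves a triangle-free induced subgraph on at least $m/2$ nodes. The adversary activates only these nodes. Since feedback is not relayed, Theorem~\ref{thm:lower} applies to the subgraph and gives $R^*\ge c\,\mathcal{R}(m,\Delta,N,T)$.

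\subsection{Proof of Corollary \ref{cor:expander}}
The matrix $\big((w_{vu}-1)/m\big)$ equals $\mathbf{W}-\mathbf{1}\mathbf{1}^T/m$, which has spectral norm $\lambda$. For $k=m$, the left side of \eqref{eq:sampler} is therefore at most $\beta^2\lambda^2\sum_{u\in S}\norm{\mathbf{s}_u}^2\le m\lambda^2\beta^2$. Thus the weights are an $(m,m\lambda^2)$-sampler. Theorem~\ref{thm:upper} with $L=\lceil T/m\rceil\le2T/m$ proves the first claim. When $G$ is triangle-free and $\lambda=O(\Delta^{-1/2})$, this bound matches Theorem~\ref{thm:lower} up to a factor $O(\ell^{9/2})$.

\end{document}
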